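\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Exact Minimax Risk and Sharp Adaptation for the Varying Coefficient Model on the Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotic minimax risk, including its constant, for the functional coefficients of a varying coefficient model over Laguerre-Sobolev balls. The errors are stationary Gaussian and may have long memory. The result covers each coefficient and each subvector, under design-weighted and unweighted losses. The rate depends on the tail of the design density and has an elbow. It does not depend on the memory of the errors, which enters the constant only through their interpolation variance. The exact risk is attained by a Laguerre series estimator whose truncation level varies with the location. This estimator uses neither the regularities, nor the radii of the balls, nor the covariance of the errors. The results correct and sharpen the minimax theorem of Benhaddou, Chokri and Pinschenat (2026).

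\medskip
\noindent{\bf Keywords and phrases:} Varying coefficient model, Laguerre series, Pinsker constant, long memory, unbounded design, adaptation

\noindent{\bf AMS Subject Classification: 62G05, 62G08, 62G20}
\end{abstract}

\section{Introduction}

Suppose that we observe $(t_i,\bx_i,y_i)$, where
\begin{equation}\label{model}
y_i=\sum_{l=1}^r\beta_l(t_i)x_{li}+\sigma\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
Here $r$ is fixed, $\sigma>0$, the vectors $\bx_i=(x_{1i},\dots,x_{ri})^T$ are i.i.d., and the $t_i$ are i.i.d.\ with a density $h$ on $[0,\infty)$. The errors are stationary and Gaussian, and $\Sigma_n$ is the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. We wish to recover $\bb=(\beta_1,\dots,\beta_r)^T$, or some of its components.

This varying coefficient model (VCM) goes back to Hastie and Tibshirani (1993). Fan and Zhang (1999) drew attention to coefficients of unequal smoothness, and Klopp and Pensky (2015) obtained adaptive minimax rates in high dimensions. When $t$ ranges over the half-line, Laguerre functions $\phi_k$ are a natural basis. Their use in inverse problems and in regression is developed in Comte and Genon-Catalot (2018, 2020).

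Benhaddou, Chokri and Pinschenat (2026), referred to below as BCP, study \eqref{model} for $\beta_l$ in Laguerre-Sobolev balls of regularities $\gamma_l$. Their main result (Theorems 2 and 3) gives $n^{-2\alpha\gamma/(2\gamma+1)}$ as the minimax rate for $\bb$, where $\gamma=\min_l\gamma_l$ and $\alpha\in(0,1]$ is the memory parameter. Their estimator requires $\alpha$ and the $\gamma_l$. Two of their hypotheses have to be replaced. The bound $\lambda_{\min}(\Sigma_n)\ge c_1n^{1-\alpha}$ cannot hold for $\alpha<1$, because $\lambda_{\min}(\Sigma_n)\le\EE\varepsilon_1^2$. Also, no density on the half-line is bounded away from zero. Both replacements change the answer.

In this paper we determine the minimax risk up to a factor $1+o(1)$ and attain it adaptively. BCP expand the coefficients in both $\phi_k$ and $\phi_k/\sqrt h$, and use both the $L^2(dt)$ and the $L^2(h)$ norm, so we treat three versions of the problem together. For the whole vector, the orders of magnitude are as follows.
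\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Basis of the ball & Loss & Tail of $h$ & Order of the minimax risk\\
\hline
$\phi_k$ & $L^2(h)$ & light, or $t^{-a}$ with $a>2\gamma$ & $n^{-4\gamma/(4\gamma+1)}$\\
$\phi_k$ & $L^2(h)$ & $t^{-a}$, $a=2\gamma$ & $(\log n/n)^{4\gamma/(4\gamma+1)}$\\
$\phi_k$ & $L^2(h)$ & $t^{-a}$, $1<a<2\gamma$ & $n^{-(2\gamma+a)/(2\gamma+a+1)}$\\
$\phi_k$ & $L^2(dt)$ & $t^{-a}$, $a>1$ & $n^{-2\gamma/(2\gamma+a+1)}$\\
$\phi_k/\sqrt h$ & $L^2(h)$ & $t^{-a}$, $1<a<2\gamma+1$ & $n^{-2\gamma/(2\gamma+1)}$\\
\hline
\end{tabular}
\end{center}
None of these rates involves $\alpha$. The first three are faster than the rate of BCP even for independent errors, and the last is faster for every $\alpha<1$. In every row we obtain the exact constant. One estimator attains it simultaneously for the vector and for each coefficient at that coefficient's own regularity.

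The reason for the elbow is that the first $M$ Laguerre functions spread over $[0,4M]$, and only about $\sqrt M$ of their degrees of freedom lie in a fixed interval. The tail of $h$ decides whether the risk comes from a bounded region or from a region moving to infinity. We therefore let the truncation level depend on $t$, and we count degrees of freedom locally in both the upper and the lower bound.

\section{Estimation Algorithm}

Let $\phi_k(t)=e^{-t/2}L_k(t)$, $k\ge0$, be the Laguerre functions. They are an orthonormal basis of $L^2(0,\infty)$, with $|\phi_k|\le1$ and
\[
\cL\phi_k=\lambda_k\phi_k,\qquad \cL f=-(tf')'+tf/4,\qquad \lambda_k=k+1/2.
\]
We expand $g_l=v\beta_l=\sum_k\theta_{lk}\phi_k$, where $v=1$ or $v=\sqrt h$. For a weight $w$, the loss of $\widehat\beta_l=\widehat g_l/v$ is
\[
\|\widehat g_l-g_l\|_w^2=\int_0^\infty(\widehat g_l-g_l)^2w\,dt=\int_0^\infty(\widehat\beta_l-\beta_l)^2v^2w\,dt .
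\]
Norms and inner products without a subscript are unweighted. Put
\[
\bar h=h/v^2,\qquad \bmm=\EE\bx_1,\qquad W=\EE\bx_1\bx_1^T,\qquad \bz_i=(W-\bmm\bmm^T)^{-1}(\bx_i-\bmm).
\]
Since $\EE\bz_i=0$ and $\EE\bz_i\bx_i^T$ is the identity, the assumptions below give
\begin{equation}\label{instr}
\EE[\bz_iy_i\mid t_i,\ \text{all the errors}]=\bb(t_i).
\end{equation}
Let $n_0=\lceil n/\log n\rceil$. Let $\cI_1$ and $\cI_3$ consist of the first and the last $n_0$ indices, and let $\cI_2=\{2n_0<i\le n-2n_0\}$, of size $n_2\sim n$.

\medskip\noindent{\bf Step 1: pilot.} For an integer $J\ge1$, cut $[0,J)$ into $\lceil\log n\rceil$ equal bins $B$. Set $\widetilde\bb=0$ on $[J,\infty)$ and
\[
\widetilde\bb(t)=\frac{\sum_{i\in\cI_1}\bz_iy_i\one\{t_i\in B\}}{n_0\int_Bh}\quad(t\in B),\qquad
\widehat d=\bmm^T\Big(\frac1{n_0}\sum_{i\in\cI_1}\bz_iy_i-\int\widetilde\bb h\Big).
\]

\noindent{\bf Step 2: empirical Laguerre coefficients.} Take $T\ge1$ and a finitely supported rational sequence $\omega=(\omega_j)_{j\in\mathbb Z}$ with $\omega_0=1$ and $\sum_j\omega_j=0$. Define
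\begin{align*}
\widetilde y_i&=\widehat d+\sum_j\omega_j\big(y_{i+j}-\bx_{i+j}^T\widetilde\bb(t_{i+j})\big),\\
\widehat{\boldsymbol\theta}_k&=\int_0^Tv\widetilde\bb\phi_k\,dt+\frac1{n_2}\sum_{i\in\cI_2}W^{-1}\bx_i\widetilde y_i\,\frac{v(t_i)\phi_k(t_i)}{h(t_i)}\one\{t_i\le T\}.
\end{align*}

\noindent{\bf Step 3: location-dependent truncation.} A \emph{filter} for the $l$th coefficient is a smooth, compactly supported function $F:[0,\infty)\to\mathbb R^{1\times r}$ that equals the unit row $\mathbf e_l^T$ near zero. With $M(t)=Mw(t)^\vartheta$, let
\begin{equation}\label{cand}
\check g_l(t)=\one\{t\le T\}\sum_kF\Big(\frac{\lambda_k}{M(t)}\Big)\widehat{\boldsymbol\theta}_k\phi_k(t).
\end{equation}
A \emph{candidate} $\bar g_l$ is \eqref{cand} clipped to $[-\ell_Tv(t),\ell_Tv(t)]$, where $\ell_T^2=e^{\sqrt{\log n}}+T/\log n$.

\medskip\noindent{\bf Step 4: selection.} For an integer $j\ge2$ and a set $Z\subset\{1,\dots,r\}\setminus\{l\}$, consider the filters that equal $\mathbf e_l^T$ on $[0,1/j]$, vanish on $[j,\infty)$, and have zero entries in the positions $Z$. Choose a countable subset of them that is dense in the uniform norm. Let $\mathcal F_l$ be the union of these subsets over $j$ and $Z$.

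Enumerate the triples $(F,\omega,J)$ with $F\in\mathcal F_l$ once and for all. Keep those among the first $\lceil\log n\rceil$ for which $\omega$ is supported in $[-n_0,n_0]$. Combine them with all
\[
M\in\{(1+1/\log n)^j\}_j\cap[1,n],\qquad\vartheta\in\{j/\log^2n\}_j\cap[0,1],\qquad T\in\{2^j\}_j\cap[1,n].
\]
The number of candidates is at most a power of $\log n$. Put $\rho(T)=\sup_{[0,T]}w/\bar h$ and $\mathrm{pen}(T)=\rho(T)\ell_T^2/n$. The estimator $\widehat g_l$ is the candidate that minimizes
\begin{equation}\label{crit}
\|\bar g_l\|_w^2-\frac2{n_0}\sum_{i\in\cI_3}\frac{\bar g_l(t_i)}{v(t_i)}\frac{w(t_i)}{\bar h(t_i)}z_{li}y_i+\mathrm{pen}(T).
\end{equation}

\noindent{\bf Assumption A.1.} The sequence $\{\varepsilon_i\}_{i\in\mathbb Z}$ is centered, stationary, Gaussian and independent of the design, and $\lambda_{\min}(\Sigma_n)\ge c_1>0$ for all $n$.

\smallskip\noindent{\bf Assumption A.2.} The pairs $(t_i,\bx_i)$ are i.i.d., and $\bx_i$ is bounded and independent of $t_i$. The moments $\bmm$ and $W$ are known, and $W-\bmm\bmm^T$ is nonsingular.

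\smallskip\noindent{\bf Assumption A.3.} For each $l$ there are $\gamma_l>1/2$ and $A_l>0$ with $\sum_k(k\vee1)^{2\gamma_l}\theta_{lk}^2\le A_l$. We write $\mathbf B$ for the set of all such $\bg=(g_1,\dots,g_r)^T$.

\smallskip\noindent{\bf Assumption A.4.} The functions $h$ and $w$ are known, continuous and positive on $[0,\infty)$, and one of the following holds.
\begin{itemize}
\item[(I)] $v=1$, and $h(t)\sim h_\infty t^{-a}$, $w(t)\sim w_\infty t^{-b}$ as $t\to\infty$, where $a>1$, $0\le b\le a$ and $h_\infty,w_\infty>0$.
\item[(II)] $v=1$, $w=h$, $h$ decays faster than every power, and for large $t$ it is continuously differentiable with $0\le-h'(t)/h(t)\le t^C$.
\item[(III)] $v=\sqrt h$, $w=1$, and $h(t)\ge c(1+t)^{-a_0}$ for some $c>0$ and $a_0<2\min_l\gamma_l+1$.
\end{itemize}
In case (III), $\bar h=w=1$, and we put $a=b=0$ and $h_\infty=w_\infty=1$. In case (II) we modify the algorithm slightly: the only value of $T$ is $T_n=\max\{t:h(t)\ge1/n\}$, and $M(t)=\max\{Mw(t)^\vartheta,\sqrt M\}$.

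\begin{remark}\rm
The balls in A.3 are those used by BCP; for the underlying spaces see Bongioanni and Torrea (2009). The nonsingularity in A.2 holds when $\bx_1$ has a density, as it does in BCP. Case (II) includes exponential and half-normal designs. A.1 places no upper bound on the memory. It holds whenever there is a spectral density bounded away from zero, for example for fractional Gaussian noise with Hurst index at least $1/2$.
\end{remark}

The errors will enter only through the interpolation variance
\[
\sigma_*^2=\sigma^2\inf\Big\{\EE\Big(\sum_j\omega_j\varepsilon_j\Big)^2:\ \omega\text{ real and finitely supported},\ \omega_0=1\Big\}\ \ge\ c_1\sigma^2 .
\]
If the errors have a spectral density, normalized to equal one for standard white noise, then $\sigma_*^2/\sigma^2$ is its harmonic mean, by Kolmogorov's formula.

\section{Asymptotic Risk for a Single Functional Coefficient}

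Fix a regularity $\gamma>1/2$. In cases (I) and (III) let $\kappa=1+b/(2\gamma)$ and $p_0=(a-b+1)/\kappa$. In case (II) let $p_0=0$. Put $p=\max\{p_0,1/2\}$, and define the effective dimension
\begin{equation}\label{N}
N(M)=\begin{cases}
\displaystyle\frac{\sqrt M}{\pi}\int_0^\infty\frac{w(t)^{1+1/(4\gamma)}}{\bar h(t)\sqrt t}\,dt,&p_0<1/2,\\[3mm]
\displaystyle\frac{w_\infty^{1+1/(4\gamma)}}{\pi\kappa h_\infty}\sqrt M\log M,&p_0=1/2,\\[3mm]
\displaystyle\frac{w_\infty}{h_\infty}\,\frac{\Gamma(p-1/2)}{4\sqrt\pi\,\kappa\,\Gamma(p+1)}\big(4w_\infty^{1/(2\gamma)}M\big)^p,&p_0>1/2.
\end{cases}
\end{equation}
In case (III), $p=1$ and $N(M)=M$. Let $M_n$ solve
\begin{equation}\label{Mn}
M_n^{-2\gamma}=\sigma_*^2N(M_n)/n,
\end{equation}
and write $N=N(M_n)$. Then $M_n^{-2\gamma}\asymp n^{-2\gamma/(2\gamma+p)}$, with $n/\log n$ in place of $n$ if $p_0=1/2$. The exponent is
\begin{equation}\label{expo}
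\frac{2\gamma}{2\gamma+p}=\min\Big\{\frac{4\gamma}{4\gamma+1},\ \frac{2\gamma+b}{2\gamma+a+1}\Big\},
\end{equation}
where the second entry is absent in case (II). It is strictly increasing in $\gamma$.

A sequence of pairs $(M(\cdot),T)$, with $M(\cdot)$ measurable, is called \emph{admissible} if, uniformly on $[0,T]$,
\begin{align*}
&M(t)\sim M_nw(t)^{1/(2\gamma)},&&T\asymp M_n^{1/\kappa}\log\log n&&\text{in cases (I), (III)},\\
&M(t)\sim\max\{M_nw(t)^{1/(2\gamma)},\sqrt{M_n}\},&&T\le T_n,\quad T\to\infty&&\text{in case (II)}.
\end{align*}
The first lemma counts degrees of freedom. We write $du^p$ for $pu^{p-1}du$ on $(0,\infty)$.

\begin{lemma}\label{weyl}
Under A.4, for every admissible pair and every continuous, compactly supported $G$ on $[0,\infty)$,
\[
\frac1N\int_0^T\frac{w(t)}{\bar h(t)}\sum_kG\Big(\frac{\lambda_k}{M(t)}\Big)\phi_k(t)^2\,dt\longrightarrow\int G\,du^p .
\]
\end{lemma}

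The second lemma shows that selection is asymptotically free. Here $O(n^{-\infty})$ means $O(n^{-j})$ for every $j$.

\begin{lemma}\label{oracle}
Under A.1--A.4, uniformly over $\mathbf B$,
\[
\EE\|\widehat g_l-g_l\|_w^2\le(1+o(1))\min_{\rm candidates}\big\{\EE\|\bar g_l-g_l\|_w^2+2\,\mathrm{pen}(T)\big\}+O(n^{-\infty}).
\]
\end{lemma}

\begin{theorem}\label{single}
Let A.1--A.4 hold and fix $l$. Put $\gamma=\gamma_l$, $R=\{j:\gamma_j\le\gamma\}$ and $V_l=[(W_{RR})^{-1}]_{ll}$. Then, as $n\to\infty$,
\[
\sup_{\bg\in\mathbf B}\EE\|\widehat g_l-g_l\|_w^2\le(\mathcal P_l+o(1))M_n^{-2\gamma},\qquad
\mathcal P_l=\Big[\frac{A_l(2\gamma+p)}p\Big]^{\frac p{2\gamma+p}}\Big[\frac{\gamma V_l}{\gamma+p}\Big]^{\frac{2\gamma}{2\gamma+p}}.
\]
\end{theorem}

Thus each coefficient is estimated at the rate of its own regularity. We shall see that this rate is always optimal, and that $\mathcal P_l$ is the exact constant when no other coefficient has the same regularity. The next section gives the exact constant in general.

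\section{Asymptotic Risk for the Vector of Functional Coefficients}

Let $\Lambda\subset\{1,\dots,r\}$ be nonempty, and put
\[
\gamma=\min_{l\in\Lambda}\gamma_l,\qquad E=\{j:\gamma_j=\gamma\},\qquad R=\{j:\gamma_j\le\gamma\},\qquad V=[(W_{RR})^{-1}]_{EE}.
\]
Let $P$ be the matrix that extracts from a vector in $\mathbb R^E$ its coordinates in $\Lambda\cap E$. For a positive semidefinite $E\times E$ matrix $S$, define
\begin{equation}\label{Phi}
\Phi(S)=\tr P[S-S(S+V)^{-1}S]P^T=\min_K\tr\big[(P-K)S(P-K)^T+KVK^T\big].
\end{equation}
The minimum is attained only at $K_S=PS(S+V)^{-1}$. The constant of our problem is
\begin{equation}\label{C}
\cC_\Lambda=\sup\Big\{\int\Phi(S(u))\,du^p:\ S(u)\succeq0,\ \int u^{2\gamma}S_{jj}(u)\,du^p\le A_j\text{ for }j\in E\Big\}.
\end{equation}
It is positive, and it is finite because $\Phi(S)\le\min\{\tr V,\tr S\}$.

\begin{theorem}\label{upper}
Let A.1--A.4 hold. Then, for every nonempty $\Lambda$, as $n\to\infty$,
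\[
\sup_{\bg\in\mathbf B}\EE\sum_{l\in\Lambda}\|\widehat g_l-g_l\|_w^2\le(\cC_\Lambda+o(1))M_n^{-2\gamma}.
\]
If $E=\{l\}$, then $\cC_\Lambda=\mathcal P_l$.
\end{theorem}

The estimator does not depend on $\Lambda$, the $\gamma_l$, the $A_l$, $\sigma$ or $\Sigma_n$.

\section{Minimax Lower Bounds and the Exact Risk}

With the infimum taken over all estimators, including those that know the $\gamma_l$, the $A_l$, $\sigma$ and $\Sigma_n$, let
\[
\mathcal R_n(\Lambda)=\inf_{\widetilde\bg}\sup_{\bg\in\mathbf B}\EE\sum_{l\in\Lambda}\|\widetilde g_l-g_l\|_w^2 .
\]

\begin{theorem}\label{lower}
Let A.1--A.4 hold. Then $\mathcal R_n(\Lambda)\ge(\cC_\Lambda-o(1))M_n^{-2\gamma}$ for every nonempty $\Lambda$. Consequently,
\[
\mathcal R_n(\Lambda)=(1+o(1))\,\cC_\Lambda M_n^{-2\gamma},
\]
and the estimator of Section 2 is asymptotically exactly minimax for all $\Lambda$ at once.
\end{theorem}

For $w=1$, some restriction on the tail of $h$ is needed for any polynomial rate.

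\begin{proposition}\label{gap}
Let A.1--A.3 hold, let $w=1$ and $v\in\{1,\sqrt h\}$, and let $h$ be any positive density. If $s\ge1$ and $n\int_s^{s+1}h\le1/2$, then $\mathcal R_n(\Lambda)\ge cs^{-2\gamma}$, where $c>0$ does not depend on $n$ or $s$.
\end{proposition}

\begin{remark}\rm
For an exponential design this lower bound has order $(\log n)^{-2\gamma}$. If $h(t)\asymp t^{-a_0}$ at infinity, it has order $n^{-2\gamma/a_0}$. Hence the threshold $2\min_l\gamma_l+1$ in case (III) cannot be raised. We do not determine the risk at or beyond that threshold, and we do not treat $\gamma_l\le1/2$ or unknown $h$.
\end{remark}

\begin{remark}\rm
A.2 excludes an intercept. For independent errors, it is enough that $W$ be nonsingular. Indeed, the lower bound uses nothing more, and multiplying each $(y_i,\bx_i)$ by an independent random sign makes $\bmm=0$ without changing $W$. So the theorems include ordinary regression on the half-line, with $r=1$ and $x_{1i}=1$.
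\end{remark}

The scalar form of \eqref{C}, and the pairing of linear filters with Gaussian priors, are due to Pinsker (1980). Exact constants for regression with a nonuniform design on a compact interval appear in Golubev and Nussbaum (1990) and Efromovich and Pinsker (1996). Allard and B\"olcskei (2026) extend Pinsker's theorem to unbounded domains by expressing the risk associated with a hypoelliptic operator through phase-space volumes. Formula \eqref{N} is also a phase-space volume. Here, however, the sampling density and the loss weight may be merely continuous and may decay at different speeds, and the data are a finite random sample with dependent errors.

Comte and Genon-Catalot (2020) prove optimality of Laguerre least squares on regularity classes defined through the design density. In our notation their rate is $n^{-2\gamma/(2\gamma+1)}$. Theorem \ref{lower} shows that on the Laguerre-Sobolev ball itself the $L^2(h)$ rate is faster. A variance of order $\sqrt M/n$ for Hermite and Laguerre series was noticed in density estimation by Belomestny, Comte and Genon-Catalot (2019) and Comte and Genon-Catalot (2018).

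That a random design can remove the effect of long memory on rates is known from Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009). Filtering pilot residuals to reduce the variance is an idea of Xiao et al.\ (2003); see also Linton and Mammen (2008). Step 4 is a penalized hold-out rule in the spirit of Wegkamp (2003).

In additive models, under suitable conditions, a component can be estimated with the same constant as if the others were known (Horowitz, Klemel\"a and Mammen (2006), Wahl (2014)). The VCM behaves differently. Knowing the other coefficients replaces $V_l$ by $1/W_{ll}$. When the regularities are distinct, smoother coefficients therefore cost nothing, while a rougher coefficient $\beta_j$ with $W_{lj}\ne0$ makes the constant strictly larger.

\section{Proofs}

Throughout, $n$ is large. Constants $c,C>0$ and all remainder terms are uniform over $\bg\in\mathbf B$. For an admissible pair there is $c_0>0$ such that, with $\delta=n^{-c_0/8}$, the following hold.
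\begin{itemize}
\item[(a)] $T\le n$. On $[0,T]$ we have $n^{c_0}\le M(t)\le n$ and $w,\bar h\ge n^{-C}$. Both $w$ and $\bar h$ are bounded on $[0,\infty)$.
\item[(b)] $w(t')/w(t)\to1$ and $\bar h(t')/\bar h(t)\to1$, uniformly for $t\le T$ and $|\sqrt t-\sqrt{t'}|\le2\delta$.
\item[(c)] $\rho(T)\le n^{-c_0}N$, $\ \mathrm{pen}(T)=o(N/n)$, and $\int_0^T(w/\bar h)\sqrt{M(t)/t}\,dt\le CN\log n$.
\end{itemize}
To check these, note that $n^c\le M_n\le Cn^{2/3}$. In cases (I) and (III), $w\asymp(1+t)^{-b}$ and $\bar h\asymp(1+t)^{-a}$, and their logarithms are uniformly continuous in $\sqrt t$. Hence $M(t)\ge cM_nT^{1-\kappa}$ and $T\rho(T)\le CN(\log\log n)^C$. For $t\ge1$ the integrand in (c) has order $\sqrt{M_n}\,t^{\kappa(p_0-1/2)-1}$. In case (II), $\rho=1$, $T=n^{o(1)}$, $h\ge1/n$ on $[0,T]$, and $|h'/h|\le n^{o(1)}$ on $[C,2T]$.

\subsection{Auxiliary results}

The Hille--Hardy formula (Szeg\H{o} (1975), Theorem 5.1) gives, for $\tau,t>0$,
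\begin{equation}\label{heat}
H_\tau(t):=\sum_ke^{-\tau\lambda_k}\phi_k(t)^2=\frac{e^{-t\tanh(\tau/4)}}{\sqrt{8\pi t\sinh(\tau/2)}}\ \iota\Big(\frac t{\sinh(\tau/2)}\Big).
\end{equation}
Here $\iota(x)=\sqrt{2\pi x}\,e^{-x}I_0(x)$, with $I_0$ the modified Bessel function. The function $\iota$ is bounded and tends to one at infinity. Therefore
\begin{equation}\label{heatbd}
H_\tau(t)\le C(t\tau)^{-1/2}e^{-t\tau/5}\quad(\tau\le1),\qquad
\sum_k|G(\lambda_k/M)|\phi_k(t)^2\le C_G\sqrt{M/t}\quad(M\ge1)
\end{equation}
for every bounded, compactly supported $G$.

\begin{lemma}\label{tails}
The components of $\bg\in\mathbf B$ are equicontinuous and satisfy $g_l(t)^2\le C(1+t)^{-2\gamma_l}$ and $\int_s^\infty g_l^2\le Cs^{-2\gamma_l}$ for $s\ge1$. In particular, $|\bb(t)|^2\le C(1+t)^\nu$ for some $\nu\in[0,1)$.
\end{lemma}

\noindent{\bf Proof.} Since $\gamma_l>1/2$ and $|\phi_k|\le1$, the Laguerre series converge absolutely, uniformly in $t$ and $\bg$. This gives boundedness and equicontinuity. By Cauchy--Schwarz and \eqref{heatbd},
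\[
g_l(t)^2\le C\sum_k\lambda_k^{-2\gamma_l}\phi_k(t)^2\le C\int_0^1\tau^{2\gamma_l-1}H_\tau(t)\,d\tau\le Ct^{-2\gamma_l}.
\]
For the integral, split the series at $k=s/10$. The upper part has squared norm at most $Cs^{-2\gamma_l}$. For $t\ge s$, the square of the lower part is at most $Ce^{s/10}H_1(t)\le Ce^{s/10-t/5}$. The last assertion holds with $\nu=0$ in cases (I) and (II), and with $\nu=(a_0-2\min_l\gamma_l)_+$ in case (III). \done

\medskip\noindent{\bf Proof of Lemma \ref{weyl}.} The left side is the integral of $G$ against a positive measure. By the continuity theorem for Laplace transforms of measures (Feller (1971), Section XIII.1, Theorem 2a), it suffices to prove, for each $\tau>0$, that
\begin{equation}\label{lap}
\int_0^T\frac{w(t)}{\bar h(t)}H_{\tau/M(t)}(t)\,dt\sim N\,\Gamma(p+1)\tau^{-p}.
\end{equation}
By \eqref{heat}, uniformly for $t\le T$ bounded away from zero,
\[
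H_{\tau/M(t)}(t)=(1+o(1))\sqrt{\frac{M(t)}{4\pi\tau t}}\exp\Big\{-(1+o(1))\frac{\tau t}{4M(t)}\Big\},
\]
and \eqref{heatbd} gives a majorant for all $t$.

If $p_0<1/2$, divide by $\sqrt{M_n}$ and apply dominated convergence, using $\Gamma(3/2)=\sqrt\pi/2$. In case (II), the set where $M_nw^{1/(2\gamma)}<\sqrt{M_n}$ is treated separately. It contributes $O(M_n^{1/4}\sqrt T)=o(N)$.

In the remaining cases put $T_*=(4w_\infty^{1/(2\gamma)}M_n)^{1/\kappa}$, so that $t/(4M(t))\sim(t/T_*)^\kappa$ as $t,n\to\infty$. If $p_0=1/2$, the integrand in \eqref{lap} is equivalent to
\[
\frac{w_\infty^{1+1/(4\gamma)}\sqrt{M_n}}{h_\infty\sqrt{4\pi\tau}}\cdot\frac1t
\]
uniformly on $[\log n,T_*/\log n]$. The rest of $[0,T]$ contributes $O(\sqrt{M_n}\log\log n)$. Since $\log T_*\sim\kappa^{-1}\log M_n$, we get \eqref{lap}.

If $p_0>1/2$, the interval $[0,1]$ contributes $O(\sqrt{M_n})=o(N)$. On $[1,T]$ substitute $t=T_*x$. Dominated convergence shows that the integral is equivalent to
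\[
\frac{w_\infty T_*^{a-b+1}}{4h_\infty\sqrt{\pi\tau}}\int_0^\infty x^{a-b-\kappa/2}e^{-\tau x^\kappa}dx
=\frac{w_\infty T_*^{\kappa p}\,\Gamma(p-1/2)}{4h_\infty\sqrt\pi\,\kappa}\,\tau^{-p}.
\]
This is again \eqref{lap}. \done

\medskip
A \emph{symbol} is a smooth matrix function $\psi$ on $[0,\infty)$ that, for large $u$, equals $u^{-s}$ times a constant matrix (possibly zero), for some $s>1/2$. For an admissible pair define
\[
\Op(\psi)f(t)=\one\{t\le T\}\sum_k\psi(\lambda_k/M(t))\langle f,\phi_k\rangle\phi_k(t).
\]
From now on, distances and lengths on the half-line refer to the metric $|\sqrt t-\sqrt{t'}|$. A \emph{cell} is an interval $I\subset[0,T]$ of length at most $\delta$, and $I^+$ is its $\delta^2$-neighborhood in $[0,\infty)$.

Localization of smoothly filtered Laguerre kernels is known; see Kerkyacharian et al.\ (2009). We derive the form we need by the wave equation method of Cheeger, Gromov and Taylor (1982).

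\begin{lemma}\label{local}
Let $\psi$ be a symbol.
\begin{itemize}
\item[(i)] $\|\one_O\psi(\cL/M)\one_{O'}\|=O(n^{-\infty})$, uniformly over $M\in[n^{c_0},2n]$ and sets $O,O'$ at distance at least $\delta^2$.
\item[(ii)] $\|\one_I\Op(\psi)\one_{(I^+)^c}\|=O(n^{-\infty})$, uniformly over cells $I$.
\item[(iii)] For each of the weights $\varpi=1$ and $\varpi=w$, and all $f\in L^2$,
\[
\|\Op(\psi)f\|_\varpi^2\le\big(\sup_u\|\psi(u)\|^2+o(1)\big)\|f\|_\varpi^2+O(n^{-\infty})\|f\|^2 .
\]
\end{itemize}
If $\psi$ has compact support, (i) and (ii) also hold in the Hilbert--Schmidt and trace norms.
\end{lemma}

\noindent{\bf Proof.} The isometry $f\mapsto\pi^{-1/2}f(|z|^2)$ identifies $4\cL$ with the restriction of $\mathcal H=-\Delta+|z|^2$ to radial functions on $\mathbb R^2$. The wave equation for $\mathcal H$ has propagation speed at most one: $\one_O\cos(s\sqrt{\mathcal H})\one_{O'}=0$ when $|s|$ is less than the Euclidean distance between $O$ and $O'$ (see, e.g., Sikora (2004)). The even function $\chi(y)=\psi(y^2)$ and all its derivatives are integrable, so $\widehat\chi$ decays faster than every power. By Fourier inversion,
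\[
\psi(\cL/M)=\frac1{2\pi}\int\widehat\chi(s)\cos\Big(\frac{s\sqrt{4\cL}}{2\sqrt M}\Big)ds .
\]
Only $|s|\ge2\delta^2\sqrt M\ge n^{c_0/4}$ contributes to the operator in (i). This proves (i).

On a cell $I$ write $M(t)=M_Ie^{s(t)}$, where $M_I=\inf_IM$. By (b), $0\le s(t)\le s_n$ with $s_n\to0$ independent of $I$. The function $\dot\psi(u)=u\psi'(u)$ is a symbol, and
\[
\one_I\Op(\psi)=\one_I\psi(\cL/M_I)-\int_0^{s_n}\one_{\{t\in I:\,s(t)>s\}}\,\dot\psi(e^{-s}\cL/M_I)\,ds .
\]
Together with (i), this gives (ii). It also gives $\|\one_I\Op(\psi)\|\le\sup\|\psi\|+o(1)$. By (b) and (ii), therefore,
\[
\|\one_I\Op(\psi)f\|_\varpi^2\le(\sup\|\psi\|^2+o(1))\|\one_{I^+}f\|_\varpi^2+O(n^{-\infty})\|f\|^2 .
\]
Take $I=\{t\le T:x\le\sqrt t\le x+\delta\}$ and integrate over $x\in(-\delta,\sqrt T)$. Each point of $[0,T]$ is counted with weight $\delta$ on the left, and each point of $[0,\infty)$ with weight at most $\delta+2\delta^2$ on the right. This proves (iii). Finally, if $\psi$ has compact support, the operators in (i) and (ii) have rank $O(n)$. \done

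\begin{lemma}\label{dual}
For each $\eta>0$ there are a matrix $Q=\mathrm{diag}(q_j)_{j\in E}$ with all $q_j>0$, and a matrix function $F$ with rows $F_l\in\mathcal F_l$, $l\in\Lambda\cap E$, with the following properties. The columns of $F$ indexed by $R\setminus E$ vanish. If $F_E$ denotes the columns indexed by $E$, then
\begin{equation}\label{filt}
\|(P-F_E(u))Q^{-1/2}\|\le u^\gamma\ \ (u\ge0),\qquad\sum_{j\in E}q_jA_j+\int\tr(FW^{-1}F^T)\,du^p\le\cC_\Lambda+\eta .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} By \eqref{Phi}, $\Phi$ is concave. The program \eqref{C} has finitely many linear constraints, and $S=0$ satisfies them strictly. The Lagrange multiplier theorem (Luenberger (1969), Section 8.3) gives $q_j\ge0$ such that
\[
\sum_jq_jA_j+\int\big[\Phi(S(u))-u^{2\gamma}\tr QS(u)\big]du^p\le\cC_\Lambda
\]
whenever the constraint integrals are finite. Increase the $q_j$ slightly, so that they are positive and the inequality holds with $\cC_\Lambda+\eta/2$.

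For $u>0$ let $\Psi(u)=\max_{S\succeq0}[\Phi(S)-u^{2\gamma}\tr QS]$. The maximum exists because $\Phi$ is bounded and continuous. The function $\Psi$ is nonincreasing, lies in $[0,\tr PVP^T]$, and vanishes for large $u$. On each interval of a fine grid, take $S(u)$ to be a maximizer at the right endpoint. Refining the grid gives
\[
\sum_jq_jA_j+\int\Psi\,du^p\le\cC_\Lambda+\eta/2 .
\]
The gradient of $\Phi$ is $\nabla\Phi(S)=(P-K_S)^T(P-K_S)$. At a maximizer $S$ for $\Psi(u)$, the first-order conditions are $\nabla\Phi(S)\preceq u^{2\gamma}Q$ and $\tr S(u^{2\gamma}Q-\nabla\Phi(S))=0$. So $K^u:=K_S$ satisfies
\[
\|(P-K^u)Q^{-1/2}\|\le u^\gamma,\qquad\tr K^uV(K^u)^T=\Psi(u).
\]
For $u\le0$ put $K^u=P$ and $\Psi(u)=\tr PVP^T$. Let $K(u)$ be the convolution of the step function $u\mapsto K^{s\lfloor u/s\rfloor}$ with a smooth probability density supported in $[0,s]$. Then $K$ is smooth, equals $P$ near zero and vanishes for large $u$. By convexity, $\|(P-K(u))Q^{-1/2}\|\le u^\gamma$ and $\tr K(u)VK(u)^T\le\Psi(u-2s)$. For small $s$, the integral of the last bound is as close as we wish to $\int\Psi\,du^p$.

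Let $\Pi$ extract the coordinates in $E$ from $\mathbb R^r$, and let $\Pi'$ consist of the rows of $(W_{RR})^{-1}W_{R\,\cdot}$ indexed by $E$. The columns of $\Pi'-\Pi$ indexed by $R$ vanish, and $\Pi'W^{-1}\Pi'^T=V$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes near zero and equals one on $[s,\infty)$. Put
\[
F=K\,[\Pi+\chi\,(\Pi'-\Pi)].
\]
Then $F_E=K$, the columns indexed by $R\setminus E$ vanish, and for small $s$ the bounds \eqref{filt} hold with $3\eta/4$ in place of $\eta$.

Finally, approximate each row by a member of $\mathcal F_l$ with the same zero columns. The change is uniformly small and is confined to a fixed compact subset of $(0,\infty)$. Multiplying $Q$ by a factor close to one restores the first inequality in \eqref{filt}. \done

\subsection{Upper bounds}

\noindent{\bf Proof of Lemma \ref{oracle}.} Condition on all the errors and on the design outside $\cI_3$. The candidates are then fixed, and the summands in \eqref{crit} are independent. By \eqref{instr}, each has mean $\langle\bar g_l,g_l\rangle_w$. We may assume that $\max_{i\le n}|\varepsilon_i|\le\log n$, since this fails with probability $O(n^{-\infty})$.

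Let $D$ be the difference of two candidates, and let $T$ be the larger of their two cutoffs. By Lemma \ref{tails}, $|y_i|\le Y:=CT^{\nu/2}\log n$ when $t_i\le T$. The summands of \eqref{crit}, with $D$ in place of $\bar g_l$, are thus bounded by $C\ell_T\rho(T)Y$. Their second moments are at most $CY^2\rho(T)\|D\|_w^2$. Let $X(D)$ be their centered average, and put $\eta_n=1/\log n$. Bernstein's inequality gives
\[
\mathbb P\Big(2|X(D)|>\eta_n\big[\|D\|_w^2+\mathrm{pen}(T)\big]\Big)\le2\exp\Big\{-c\eta_n^2\frac{n_0}n\min\Big(\frac{\ell_T^2}{Y^2},\frac{\ell_T}Y\Big)\Big\}.
\]
This is $O(n^{-\infty})$, uniformly in $T$, because
\begin{equation}\label{ell}
\ell_T^2\ge e^{(1-\nu)\sqrt{\log n}}\,(T/\log n)^\nu .
\end{equation}
Take a union bound over pairs of candidates. Then compare \eqref{crit} at $\widehat g_l$ and at any candidate $\bar g_l$ with cutoff $T$. The penalty of $\widehat g_l$ absorbs its own contribution to the bound on $X(D)$. Outside an event of probability $O(n^{-\infty})$, we obtain
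\[
(1-2\eta_n)\|\widehat g_l-g_l\|_w^2\le(1+2\eta_n)\|\bar g_l-g_l\|_w^2+2\,\mathrm{pen}(T).
\]
Every candidate satisfies $\|\bar g_l\|_w^2\le\ell_T^2\rho(T)\le n^C$, so the exceptional event contributes $O(n^{-\infty})$ to the risk. \done

\medskip\noindent{\bf Proof of Theorems \ref{single} and \ref{upper}.}
\emph{Choice of a candidate.} Fix $\eta>0$ and take $F,Q$ from Lemma \ref{dual}. Choose a finitely supported rational $\omega$ with $\omega_0=1$ such that $\widetilde\varepsilon_i=\sum_j\omega_j\varepsilon_{i+j}$ satisfies
\begin{equation}\label{white}
\sigma^2\EE\widetilde\varepsilon_0^2<(1+\eta)\sigma_*^2 .
\end{equation}
We can also require $\sum_j\omega_j=0$. Indeed, subtract $k^{-1}\sum_j\omega_j$ from each of $\omega_1,\dots,\omega_k$. As $k\to\infty$, the new Fourier series converges boundedly to the old one away from frequency zero, and it vanishes at zero. Integration against the spectral measure shows that \eqref{white} persists for large $k$.

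Fix $J$. By (a), the grids of Step 4 contain an admissible pair $(M(\cdot),T)$. For large $n$, each row of $F$ therefore defines a candidate. By Lemma \ref{tails} and \eqref{ell}, $|g_l|\le\ell_Tv$ on $[0,T]$, so clipping does not increase the loss. By Lemma \ref{oracle} and (c), for $l\in\Lambda\cap E$ it suffices to bound the risk of the vector $\check\bg=(\check g_l)_{l\in\Lambda\cap E}$ given by \eqref{cand}.

\smallskip\emph{Decomposition.} Let $\mathcal K(t,t')$ be the kernel of $\Op(F)$. For $n_0<i\le n-n_0$ put
\[
\xi_i=\mathcal K(\cdot,t_i)W^{-1}\bx_i\frac{v(t_i)}{h(t_i)}\one\{t_i\le T\},\qquad\Delta=\bb-\widetilde\bb,\qquad d_i=\bx_i^T\Delta(t_i),\qquad\bar d=\bmm^T\!\int\Delta h .
\]
Let $\mathcal G$ be generated by all the errors and the design in $\cI_1$. Given $\mathcal G$, the pairs $(\xi_i,d_i)$ are i.i.d., with $\EE[d_i\mid\mathcal G]=\bar d$ and $\EE[\xi_id_i\mid\mathcal G]=\Op(F)(\one_{[0,T]}v\Delta)$. Since $\sum_{j\ne0}\omega_j=-1$,
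\[
\check\bg=\Op(F)(\one_{[0,T]}\bg)+Z_1+Z_2+Z_3+Z_4,
\]
where, with sums over $i\in\cI_2$,
\begin{align*}
Z_1&=\frac\sigma{n_2}\sum_i\xi_i\widetilde\varepsilon_i,&Z_2&=\frac1{n_2}\sum_i\big(\xi_id_i-\EE[\xi_id_i\mid\mathcal G]\big),\\
Z_3&=\sum_{j\ne0}\frac{\omega_j}{n_2}\sum_i\xi_i(d_{i+j}-\bar d),&Z_4&=\frac{\widehat d-\bar d}{n_2}\sum_i\xi_i .
\end{align*}

\emph{Bias.} Only components with $\gamma_j\ge\gamma$ enter the bias. For them, $\int_T^\infty wg_j^2=o(M_n^{-2\gamma})$. In cases (I) and (III), this is because Lemma \ref{tails} bounds the integral by $CT^{-2\gamma\kappa}$. In case (II) the integral is at most $C/n$. By Lemma \ref{local}(iii), up to an error of $w$-norm $o(M_n^{-\gamma})$, the bias equals
\[
\Op(F)\bg-\one_{[0,T]}\bg_{\Lambda\cap E}=-M(\cdot)^{-\gamma}\Op(\psi)f+\sum_{j\notin R}M(\cdot)^{-\gamma_j}\Op(\psi_j)\cL^{\gamma_j}g_j .
\]
Here $f=Q^{1/2}\cL^\gamma\bg_E$, $\psi=u^{-\gamma}(P-F_E)Q^{-1/2}$, and $\psi_j$ is $u^{-\gamma_j}$ times the $j$th column of $F$. The functions $\psi$ and $\psi_j$ are symbols that vanish near zero, and $\sup\|\psi\|\le1$.

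By (a), we may delete from $f$ the terms with $k\le\log n$. After this, $\|f\|^2\le(1+o(1))\sum q_jA_j$. Moreover, on $[0,T]$ we have $w(t)M(t)^{-2\gamma}\le(1+o(1))M_n^{-2\gamma}$, and $M(t)^{\gamma-\gamma_j}\to0$ uniformly for $j\notin R$. Lemma \ref{local}(iii) with $\varpi=1$ now gives
\begin{equation}\label{bias}
\|\Op(F)(\one_{[0,T]}\bg)-\bg_{\Lambda\cap E}\|_w^2\le\Big(\sum_{j\in E}q_jA_j+o(1)\Big)M_n^{-2\gamma}.
\end{equation}

\emph{Main stochastic term.} For a deterministic function $\varphi\ge0$,
\begin{equation}\label{xi}
\EE\big[\|\xi_i\|_w^2\varphi(t_i)\big]=\int_0^T\!\!\int_0^Tw(t)\tr\big[\mathcal K(t,t')W^{-1}\mathcal K(t,t')^T\big]\frac{\varphi(t')}{\bar h(t')}\,dt'\,dt .
\end{equation}
Take $\varphi=1$ and partition $[0,T]$ into $O(\sqrt T/\delta)$ cells $I$. By (a) and Lemma \ref{local}(ii), the pairs with $t\in I$ and $t'\notin I^+$ contribute $O(n^{-\infty})$. For the other pairs, $\bar h(t')\sim\bar h(t)$. Parseval's identity in $t'$ and Lemma \ref{weyl} give
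\[
\EE\|\xi_i\|_w^2\le N\Big(\int\tr(FW^{-1}F^T)\,du^p+o(1)\Big).
\]
Also $\EE\xi_i=\Op(F)(\one_{[0,T]}vW^{-1}\bmm)$ and $wv^2=(w/\bar h)h$. So $\|\EE\xi_i\|_w^2\le C\rho(T)$ by Lemma \ref{local}(iii). The design is independent of the errors, hence $\EE Z_1=0$ and
\[
\EE\|Z_1\|_w^2=\frac{\sigma^2\EE\widetilde\varepsilon_0^2}{n_2}\,\EE\|\xi_i-\EE\xi_i\|_w^2+\frac{\sigma^2}{n_2^2}\|\EE\xi_i\|_w^2\,\EE\Big(\sum_{i\in\cI_2}\widetilde\varepsilon_i\Big)^2 .
\]
The last sum telescopes because $\sum_j\omega_j=0$, so its second moment is bounded. By \eqref{Mn} and \eqref{white},
\begin{equation}\label{var}
\EE\|Z_1\|_w^2\le\Big((1+\eta)\int\tr(FW^{-1}F^T)\,du^p+o(1)\Big)M_n^{-2\gamma}.
\end{equation}

\emph{Remaining terms.} In this step $C$ does not depend on $J$. Let $\varphi(t)=\EE|\Delta(t)|^2$. Given the errors, the summands in Step 1 are independent, and by \eqref{instr} their means do not depend on the errors. For fixed $J$, the pilot thus has variance $O(\log n/n_0)$, and its bias tends to zero by equicontinuity. So $\sup_{t<J}\varphi(t)\to0$. For $t\ge J$ we have $\varphi=|\bb|^2$. Lemma \ref{tails} and the same conditioning give
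\[
\int\varphi h\le C/J+o(1),\qquad\EE(\widehat d-\bar d)^2\le C/n_0 .
\]

Conditional independence gives $\EE\|Z_2\|_w^2\le Cn^{-1}\EE[\|\xi_i\|_w^2\varphi(t_i)]$. In cases (I) and (II), $\sup\varphi\le C/J+o(1)$, so this is at most $(C/J+o(1))N/n$. In case (III), $M(\cdot)$ is constant and $N=M_n$. The range $t'<J$ contributes $o(N)$ to \eqref{xi}. By Parseval's identity in $t$ and \eqref{heatbd}, the range $t'\ge J$ contributes at most
\[
C\sqrt{M_n}\int_1^Tt^{a_0-1/2}|\bg(t)|^2dt\le C\sqrt{M_n}\;T^{(a_0-1/2-2\min_l\gamma_l)_+}\log n=o(M_n).
\]
Here we applied Lemma \ref{tails} on dyadic intervals, and used that the exponent of $T$ is less than $1/2$.

In $Z_3$, fix $j\ne0$. Given $\mathcal G$, the summands are centered, and those with indices $i$ and $i'$ are independent unless $i'\in\{i,i\pm j\}$. Hence $\EE\|Z_3\|_w^2\le C(N/n)\int\varphi h$. The two factors of $Z_4$ are independent, so by (c),
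\[
\EE\|Z_4\|_w^2\le Cn_0^{-1}\big(\rho(T)+N/n\big)=o(N/n).
\]
Altogether, $\EE\|Z_2+Z_3+Z_4\|_w^2\le(C/J+o(1))M_n^{-2\gamma}$.

\smallskip\emph{Conclusion.} Combine the last bound with \eqref{filt}, \eqref{bias}, \eqref{var} and Minkowski's inequality. This yields
\[
\limsup_nM_n^{2\gamma}\sup_{\mathbf B}\EE\sum_{l\in\Lambda\cap E}\|\widehat g_l-g_l\|_w^2\le\Big(\sqrt{(1+\eta)(\cC_\Lambda+\eta)}+\sqrt{C/J}\Big)^2 .
\]
Let $J\to\infty$ and then $\eta\to0$. For $l\in\Lambda\setminus E$, apply the result to the set $\{l\}$. Since \eqref{expo} is strictly increasing, that coefficient has risk $o(M_n^{-2\gamma})$. This proves the bound in Theorem \ref{upper}.

If $E=\{l\}$, then $\Phi(S)=SV_l/(S+V_l)$. The function $S(u)=V_l((u_0/u)^\gamma-1)_+$ maximizes $\Phi(S)-(u/u_0)^{2\gamma}S$ at each $u$. It meets the constraint in \eqref{C} with equality when
\[
u_0^{2\gamma+p}=\frac{A_l(\gamma+p)(2\gamma+p)}{p\gamma V_l}.
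\]
It is then optimal, and $\cC_\Lambda=\gamma V_lu_0^p/(\gamma+p)=\mathcal P_l$. For $\Lambda=\{l\}$ and general $E$, restrict $K$ in \eqref{Phi} to multiples of $P$. This gives $\Phi(S)\le S_{ll}V_l/(S_{ll}+V_l)$, so $\cC_{\{l\}}\le\mathcal P_l$. Theorem \ref{single} follows. \done

\subsection{Lower bounds}

\noindent{\bf Proof of Theorem \ref{lower}.}
\emph{A covariance profile.} Fix $\eta>0$. We first construct a smooth $r\times r$ matrix function $U$, compactly supported in $(0,\infty)$ and with zero rows outside $R$. With $\Xi=U(\mathrm{Id}+U^TWU)^{-1}U^T$, it will satisfy
\begin{equation}\label{U}
\int u^{2\gamma}(UU^T)_{jj}\,du^p<A_j\quad(j\in E),\qquad\sum_{l\in\Lambda\cap E}\int\Xi_{ll}\,du^p\ge\cC_\Lambda-\eta .
\end{equation}
Take a nearly optimal $S$ in \eqref{C} and multiply it by a constant slightly less than one. By concavity, little of the objective is lost. Approximate $S^{1/2}$, almost everywhere and in $L^2(u^{2\gamma}du^p)$, by smooth functions $U_E$ with compact support in $(0,\infty)$. By Fatou's lemma we can arrange that $U_EU_E^T$ is strictly feasible and has value at least $\cC_\Lambda-\eta/2$.

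Let $R'=R\setminus E$, and let $\chi\in C_c^\infty(0,\infty)$ equal one on the support of $U_E$. Let $U$ be block diagonal, with blocks $U_E$ on $E$, $s\chi\,\mathrm{Id}$ on $R'$, and zero elsewhere. Block inversion gives
\[
\Xi_{EE}=U_E\Big[\mathrm{Id}+U_E^T\big\{W_{EE}-W_{ER'}(W_{R'R'}+s^{-2}\mathrm{Id})^{-1}W_{R'E}\big\}U_E\Big]^{-1}U_E^T .
\]
As $s\to\infty$, the matrix in braces tends to $V^{-1}$, so $\tr P\,\Xi_{EE}P^T\to\Phi(U_EU_E^T)$ uniformly. Thus \eqref{U} holds for a large fixed $s$.

\smallskip\emph{The prior.} In cases (I) and (III) let $T=M_n^{1/\kappa}\log\log n$. In case (II) let $T=\min\{T_n,\log\log n\}$, so that $w\ge n^{-o(1)}$ on $[0,T]$. Partition $[0,T]$ into cells $I$ with lengths in $[\delta/2,\delta]$. Let $w_I$ and $\bar h_I$ be the values of $w$ and $\bar h$ at the left endpoint of $I$. Put $M(t)=M_I:=M_nw_I^{1/(2\gamma)}$ on $I$. This pair is admissible in all three cases. Define
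\[
\epsilon=\sigma_*^2/n,\qquad\cB=\sum_I\bar h_I^{-1/2}U(\cL/M_I)\one_I,\qquad\bg=\sqrt\epsilon\,\cB\zeta,
\]
where $\zeta$ is standard Gaussian on the finite-dimensional space $(\ker\cB)^\perp\subset L^2((0,\infty);\mathbb R^r)$.

The adjoint of $\cL^\gamma\cB$ is $\Op(u^\gamma U^T)$ followed by multiplication by $M_n^\gamma(w_I/\bar h_I)^{1/2}$ on each cell. Since $\epsilon M_n^{2\gamma}=1/N$, Lemma \ref{weyl}, Lemma \ref{local}(iii) and (c) give
\[
\EE\|\cL^\gamma g_j\|^2\to\int u^{2\gamma}(UU^T)_{jj}\,du^p,\qquad\epsilon\|\cL^\gamma\cB\|^2\le C\rho(T)/N\le Cn^{-c_0}.
\]
By Gaussian concentration for Lipschitz functions, with probability $1-O(n^{-\infty})$ we have $\|\cL^\gamma g_j\|\le(\EE\|\cL^\gamma g_j\|^2)^{1/2}+n^{-c_0/4}$ for all $j$. Only indices $k\ge cn^{c_0}$ occur in $\bg$. So on this event the components in $E$ satisfy A.3, by \eqref{U}. For $j\in R'$, the sum in A.3 is $o(1)$ because $\gamma_j<\gamma$. The other components are zero. Hence $\mathbb P(\bg\notin\mathbf B)=O(n^{-\infty})$.

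The set $\mathbf B$ is bounded in $\|\cdot\|_w$. Projecting on a ball that contains it, we may restrict attention to estimators with $\|\widetilde\bg\|_w\le C$. Also $\EE\|\bg\|_w^4\le C$. By Cauchy--Schwarz, $\mathcal R_n(\Lambda)$ is at least the Bayes risk minus $O(n^{-\infty})$.

\smallskip\emph{Information.} For $f\in L^2((0,\infty);\mathbb R^r)$, let $\boldsymbol\mu$ be the vector with the i.i.d.\ entries $\mu_i=\bx_i^Tf(t_i)/v(t_i)$. Put $\mathcal J(f)=\sigma^{-2}\boldsymbol\mu^T\Sigma_n^{-1}\boldsymbol\mu$. Then
\[
\sigma^2\,\EE\mathcal J(f)=\tr(\Sigma_n^{-1})\operatorname{Var}(\mu_1)+(\EE\mu_1)^2\sum_{i,j}(\Sigma_n^{-1})_{ij}.
\]
The number $1/(\Sigma_n^{-1})_{ii}$ is the variance of $\varepsilon_i$ given the other $n-1$ errors, so it is at least $\sigma_*^2/\sigma^2$. The double sum is at most $n/c_1$. Therefore
\[
\epsilon\,\EE\mathcal J(f)\le\mathcal Q(f):=\int\bar h\,f^TWf\,dt+C\langle f,\bmm h/v\rangle^2 .
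\]
The posterior of $\zeta$ is Gaussian, with precision form $y\mapsto\|y\|^2+\epsilon\mathcal J(\cB y)$. For a positive definite matrix $G$ we have $x^TG^{-1}x\ge2x^Ty-y^TGy$. Apply this to the posterior variance, and average over the design. For every estimator and all deterministic $\varphi$ and $y$, with $\varphi$ supported in $[0,T]$, we get
\begin{equation}\label{vt}
\EE\langle\widetilde\bg-\bg,\varphi\rangle^2\ge\epsilon\big[2\langle\cB y,\varphi\rangle-\|y\|^2-\mathcal Q(\cB y)\big].
\end{equation}
Any $y\in L^2$ is allowed, since projection on $(\ker\cB)^\perp$ preserves $\cB y$ and does not increase $\|y\|$.

\smallskip\emph{Summation over cells.} Fix $l\in\Lambda\cap E$ and put $Y=(\mathrm{Id}+U^TWU)^{-1}U^T\mathbf e_l$. Then
\begin{equation}\label{alg}
2\mathbf e_l^TUY-|Y|^2-Y^TU^TWUY=\Xi_{ll}.
\end{equation}
Let $I^-$ be the set of points of $I$ at distance at least $\delta^2$ from $[0,\infty)\setminus I$, and let $(\varphi_j)$ be an orthonormal basis of $L^2(I^-)$. Use \eqref{vt} with $\varphi=\mathbf e_l\varphi_j$ and $y=y^{(j)}:=\bar h_I^{-1/2}\one_IY(\cL/M_I)\varphi_j$. By two applications of Lemma \ref{local}(i), the operator that takes $\varphi_j$ to $\cB y^{(j)}$ is
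\[
\bar h_I^{-1}U(\cL/M_I)\one_IY(\cL/M_I)\one_{I^-}=\bar h_I^{-1}\one_I\,(UY)(\cL/M_I)\,\one_{I^-}+O(n^{-\infty}),
\]
with the remainder in trace norm. Write $[G]_I=\bar h_I^{-1}\int_{I^-}\sum_kG(\lambda_k/M_I)\phi_k^2\,dt$. Up to terms $O(n^{-\infty})$,
\begin{gather*}
\sum_j\langle\cB y^{(j)},\mathbf e_l\varphi_j\rangle=[\mathbf e_l^TUY]_I,\qquad\sum_j\|y^{(j)}\|^2\le[\,|Y|^2]_I,\\
\sum_j\mathcal Q(\cB y^{(j)})\le(1+o(1))[Y^TU^TWUY]_I+C\bar h_I^{-1}\int_Ih .
\end{gather*}
The last line uses (b), Bessel's inequality and $(h/v)^2=h\bar h$.

For a continuous, compactly supported $G$, we claim that $\sum_Iw_I[G]_I=N(\int G\,du^p+o(1))$. With $I$ in place of $I^-$, this follows from Lemma \ref{weyl} and (b). Also $\int_{I\setminus I^-}t^{-1/2}dt\le4\delta\int_It^{-1/2}dt$. By \eqref{heatbd}, (b) and (c), the omitted parts therefore contribute $O(\delta N\log n)=o(N)$, which proves the claim. In addition, $\sum_I(w_I/\bar h_I)\int_Ih\le\rho(T)=o(N)$.

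Sum \eqref{vt} over $j$, multiply by $w_I$, and sum over $I$. By (b) and \eqref{alg},
\[
\EE\|\widetilde g_l-g_l\|_w^2\ge\epsilon N\Big(\int\Xi_{ll}\,du^p-o(1)\Big),
\]
uniformly over estimators. Now $\epsilon N=M_n^{-2\gamma}$. Sum over $l\in\Lambda\cap E$, use \eqref{U}, and let $\eta\to0$. This proves the lower bound, and Theorem \ref{upper} gives the matching upper bound. \done

\medskip\noindent{\bf Proof of Proposition \ref{gap}.} Take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$, and put $f=\varphi(\cdot-s)$. The differential expression for $\cL$ gives $\|\cL^jf\|\le C_js^j$ for integers $j\ge0$. H\"older's inequality for the Laguerre coefficients then gives $\|\cL^\gamma f\|\le Cs^\gamma$. Choose $l\in\Lambda\cap E$. For small $c$, the two vectors with $g_l=\pm cs^{-\gamma}f$ and all other components zero lie in $\mathbf B$. With probability at least $1/2$, no $t_i$ falls in $[s,s+1]$, and the two vectors produce the same data. On that event the average of the two losses is at least $c^2s^{-2\gamma}$. \done

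\end{document}
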